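# Identifying all maximal covers of a knapsack constraint with logarithmic delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic procedure that lists all maximal covers implied by a 0-1 knapsack constraint with $n$ sorted coefficients. Arithmetic operations are counted at unit cost. After $O(n)$ preprocessing, the procedure needs $O(\log n)$ time per cover in the worst case and $O(n)$ memory in total. Each cover is reported through its difference from the preceding one, which consists of a bounded number of intervals of indices. This delay is optimal, up to a constant factor, among deterministic procedures that inspect the coefficients only through two-way tests and use $o(n\log n)$ preprocessing. Moreover, under the Strong Exponential Time Hypothesis, the number $N$ of maximal covers cannot be computed in time $N^{1-\varepsilon}$ times a polynomial in the input length, for any $\varepsilon>0$.

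**Keywords:** Maximal covers, strong covers, knapsack constraints, enumeration delay, lower bounds

**Mathematics Subject Classification:** 90C10, 68Q25

## 1 Introduction

Consider a row of a 0-1 linear program. After fixing, complementing and sorting variables, a row that is neither redundant nor infeasible takes the form

$$\sum_{j\in J}a_jx_j\le b,\qquad J=\{1,\dots,n\},\qquad 0<a_1\le\dots\le a_n\le b<\sum_{j\in J}a_j. \tag{1}$$

The linear relaxation of the program can often be tightened with inequalities that follow from (1) and have coefficients $0$ or $\pm1$. The non-dominated inequalities of this kind are induced by the *maximal covers*. We denote their number by $N$.

These inequalities go back to Balas and Jeroslow [2] and Balas [1]. Barth [3] generates them, in complemented form, as a smallest equivalent set of extended clauses. Dietrich, Escudero, Garín and Pérez [6] give $O(n)$ procedures for a subfamily. Muñoz [11] identifies all maximal covers by testing candidates in lexicographic order with a characterization from [7]. That procedure can take exponential time even when $N=n$, see Example 1. Separation of extended cover inequalities is NP-complete [5], although lifted cover inequalities can be separated in polynomial time when the number of distinct coefficients is fixed [8].

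The *delay* of a listing procedure is the longest time it runs, after preprocessing, without reporting an object or stopping. We list the maximal covers with $O(n)$ preprocessing, $O(\log n)$ delay and $O(n)$ memory, so the total time is $O(n+N\log n)$. Each cover is given by its difference from the preceding one. Writing a cover $F$ out in full adds $O(|F|)$ time. Additions, subtractions and comparisons of coefficients, and the usual operations on indices, are counted at unit cost. We know of no earlier procedure for this problem with delay sublinear in $n$.

The main idea is to let the largest *gap* $a_h-a_{h-1}$ decide each branching. This keeps the subproblems in a class for which the existence of a maximal cover can be tested in constant time. We also use three standard tools: the shift order on sets, see [12]; backtracking with an existence test, see [13]; and the alternating output technique, see Uno [14].

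Section 2 recalls the characterization of maximal covers. Section 3 introduces the subproblems and finds one cover in each. Section 4 gives the procedure and the main theorem. Section 5 proves two lower bounds, and Section 6 contains the conclusions.

## 2 Strong covers. Basic concepts and results

We write $[r,s]$ for the set of integers $j$ with $r\le j\le s$, and call it an *interval*. For $C\subseteq J$, let $X(C)=\sum_{j\in C}x_j$ and $a(C)=\sum_{j\in C}a_j$. We call $a(C)$ the *weight* of $C$. The set $C$ is *feasible* if $a(C)\le b$, and *infeasible* otherwise.

**Definition 1.** A **cover** is a set $F\subseteq J$ with a partition $F=F^+\cup F^-$ and an integer $\kappa\in[1,|F|]$. It induces the inequality $X(F^+)-X(F^-)\le\kappa-|F^-|$. It is **implied** by (1) if all 0-1 solutions of (1) satisfy this inequality. An implied cover is **maximal** if no other implied cover induces an inequality whose solution set in the unit cube is contained in its own.

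For $C\ne\emptyset$, let $\eta(C)$ be the largest index in $[0,\max C]\setminus C$. Define

$$E(C)=C\cup[\max C+1,n],\qquad \tau C=C\setminus\{\min C\},\qquad \sigma C=(C\setminus\{\max C\})\cup\{\eta(C)\}.$$

The index $0$ is always discarded from a set. We put $a_0=0$ and $\sigma\emptyset=\tau\emptyset=\emptyset$. Thus $\sigma$ moves the last block of consecutive elements of $C$ down by one position.

**Definition 2.** A set $C$ is **light** if $\sigma C$ and $\tau C$ are feasible. A **strong cover** is a light infeasible set.

The name "strong cover" is that of Balas [1]. Since $\tau$ removes an element of least weight, a strong cover is an inclusion-minimal infeasible set. The following known result restates Propositions 2–5 and Theorems 1 and 2 of [11], see also [7].

**Theorem 1.** *The inequalities induced by the maximal covers are exactly the inequalities $X(E(C))\le|C|-1$, where $C$ is a strong cover. Distinct strong covers give distinct inequalities.*

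In [11] the case $E(C)=J$ is treated separately. In that case $\sigma C=C\setminus\{\max C\}$, which is feasible whenever $\tau C$ is.

**Example 1.** Let $m\ge3$, $n=2m+1$, $a_1=\dots=a_{2m}=1$ and $a_n=b=m$. The strong covers are $[1,m+1]$ and the $2m$ pairs $\{j,n\}$, so $N=n$. Algorithm 1 of [11] examines the infeasible sets of cardinality $m$ in lexicographic order until it meets an interval. There are $\binom{2m}{m-1}$ such sets, and only the last is an interval.

For $h\in J$, define

$$d_h=a_h-a_{h-1}\ge0,\qquad c_h(C)=|C\cap[h,n]|.$$

We write $D\preceq C$ if $c_h(D)\le c_h(C)$ for all $h\in J$. A *reduct* of $C$ is a set obtained from $C$ by a finite, possibly empty, sequence of applications of $\sigma$ and $\tau$.

**Lemma 1.**

1. *If $D\preceq C$, then $a(D)\le a(C)$. If in addition $a(C)-a(D)<d_h$, then $c_h(D)=c_h(C)$.*
2. *Every reduct $D$ of $C$ satisfies $D\preceq C$. In particular, feasible sets are light.*
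3. *If $D\preceq C$, then $\sigma D\preceq\sigma C$ and $\tau D\preceq\tau C$. In particular, $D$ is light if $C$ is.*
4. *Every infeasible set has a reduct that is a strong cover.*

**Proof.** Claim 1 follows from $a(C)=\sum_{h\in J}d_hc_h(C)$. For $C\neq\emptyset$ we have

$$c_h(\tau C)=\min\{c_h(C),|C|-1\},\qquad c_h(\sigma C)=\min\{c_h(C),\max\{\max C-h,0\}\}.$$

Since $|C|$ and $\max C$ are monotone with respect to $\preceq$, claims 2 and 3 follow. For claim 4, apply $\sigma$ or $\tau$ as long as the result is infeasible. The sum of the indices decreases, so the process stops, and it stops at a strong cover. ∎

## 3 Identification of one strong cover in a box

**Definition 3.** Let $t,u,k,g,v$ be integers with $0\le t<u$, $k\ge1$ and $u+k-1\le g\le v\le n$, and let $R\subseteq[t+1,u-1]$. The **box** $S=(t,R,u,k,g,v)$ is the family of all sets $V\cup R\cup P$ such that

$$V\subseteq[1,t],\qquad P\subseteq[u,v],\qquad |P|=k,\qquad \max P\ge g.$$

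Its **bottom** and **top** are

$$B=R\cup[u,u+k-2]\cup\{g\},\qquad T=[1,t]\cup R\cup[v-k+1,v].$$

The members of $S$ are exactly the sets $C$ with $B\preceq C\preceq T$. Every member satisfies these relations. Conversely, $c_h(B)=c_h(T)$ for $h\in[t+1,u]$, so the relations force $C\cap[t+1,u-1]=R$ and $c_u(C)=k$. They also force $g\le\max C\le v$.

An index $h$ is *free* in $S$ if $c_h(B)<c_h(T)$. The set of free indices is

$$[1,t]\cup[g+1,v]\cup H,\qquad H=\begin{cases}[u+1,v-1]&\text{if }k\ge2\text{ and }v\ge u+k,\\ \emptyset&\text{otherwise.}\end{cases} \tag{2}$$

Indeed, in the first case $c_h(B)\le\max\{u+k-h,1\}<\min\{k,v-h+1\}=c_h(T)$ for $h\in H$. The remaining indices are checked directly.

Let $\theta(S)$ be the largest gap $d_h$ over the free indices. If no index is free, then $S$ has one member and we put $\theta(S)=0$. If $S'\subseteq S$ are boxes, every index free in $S'$ is free in $S$, so $\theta(S')\le\theta(S)$.

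**Definition 4.** A box $S$ is

- **closed** if, whenever $C\in S$ and $D$ is a strong cover that is a reduct of $C$ with $a(C)-a(D)<\theta(S)$, we have $D\in S$;
- **sound** if it is closed or its bottom is infeasible;
- **live** if it is sound, its bottom is light and its top is infeasible.

**Lemma 2.** *Let $S$ be a closed box with bottom $B$. If $C\in S$ has an infeasible reduct $C'$ with $B\not\preceq C'$, then $a(C)>b+\theta(S)$.*

**Proof.** Let $D$ be a strong cover that is a reduct of $C'$. Then $D\preceq C'$, so $D\notin S$. Hence $a(C)\ge a(D)+\theta(S)>b+\theta(S)$. ∎

Call $u\in J$ a *leader* if $d_u\ge d_h$ for all $h\in[1,u-1]$. In particular, $1$ is a leader. For a leader $u$, let $v+1$ be the next leader, or let $v=n$ if there is none. The *initial boxes* are

$$(u-1,\emptyset,u,k,u+k-1,v),\qquad u\text{ a leader},\quad k\in[1,v-u+1].$$

**Lemma 3.** *There are $n$ initial boxes. They are closed, and they partition the non-empty subsets of $J$.*

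**Proof.** The intervals $[u,v]$ partition $J$. The box with parameters $u$ and $k$ consists of the sets $C\subseteq[1,v]$ with $c_u(C)=k$. This gives the count and the partition.

For such a box $S$ we have $d_h\le d_u$ for all $h\le v$, so $\theta(S)\le d_u$. Let $D$ be a reduct of $C\in S$ with $a(C)-a(D)<\theta(S)$. By Lemma 1, $D\subseteq[1,v]$ and $c_u(D)=k$. Thus $D\in S$. ∎

We now fix the data structures. In $O(n)$ time we compute the prefix sums of the coefficients and a tournament tree on $d_1,\dots,d_n$. The tree finds a largest gap in any interval in $O(\log n)$ time. By (2), it therefore finds a free index $h$ with $d_h=\theta(S)$ in that time.

The *summary* of a non-empty set $A$ consists of $a(A)$, $|A|$, $\min A$, $\max A$ and $\eta(A)$. The summary of an interval takes constant time to compute. If $\max A<\min A'$, the summary of $A\cup A'$ follows in constant time from those of $A$ and $A'$. In particular, $\eta(A\cup A')$ equals $\eta(A)$ if $A'$ is an interval starting at $\max A+1$, and equals $\eta(A')$ otherwise. A summary determines feasibility and lightness, because

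$$a(\tau A)=a(A)-a_{\min A},\qquad a(\sigma A)=a(A)-a_{\max A}+a_{\eta(A)}.$$

A box is stored as its five integers and the summary of $R$. Every set tested below is $R$ together with a bounded number of intervals lying below or above it. Each test therefore takes constant time.

**Proposition 1.** *A sound box contains a strong cover if and only if it is live. In a live box, one can find in $O(\log n)$ time a strong cover $V\cup R\cup P$ in which $V$ and $P$ are each a union of at most three intervals.*

**Proof.** If a box contains a strong cover, its bottom is light and its top is infeasible by Lemma 1.

Conversely, let $S$ be live. If $B$ is infeasible, then $B$ is the required strong cover. Assume that $B$ is feasible, so that $S$ is closed.

Add $t$ copies of the index $0$ to $B$. Take the entries from largest to smallest, and raise each by unit steps until it equals the corresponding entry of $T$. This gives a chain of members of $S$ from $B$ to $T$. The entries in $R$ do not move. While one entry $y$ is being raised, the sets have one of the forms

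$$R\cup[u,u+k-m-1]\cup\{y\}\cup[v-m+2,v],\qquad m\in[1,k],$$

$$\{y\}\cup[t-m+2,t]\cup R\cup[v-k+1,v],\qquad m\in[1,t].$$

A step from $h-1$ to $h$ increases $c_h$, so $h$ is free. The step therefore adds weight $d_h\le\theta(S)$. Binary search, first for the moving entry and then for $y$, finds the first infeasible set $C=V\cup R\cup P$ of the chain. It satisfies

$$b<a(C)\le b+\theta(S). \tag{3}$$

The set $\tau C$ is feasible. Indeed, if $V\ne\emptyset$, the entry just raised is $\min C$, so $\tau C$ is contained in the preceding set of the chain. If $V=\emptyset$, then $|\tau C|<|B|$, and feasibility follows from Lemma 2 and (3).

Let $j$ be the largest integer for which $\sigma^jC$ is infeasible. Since $\tau\sigma^jC\preceq\tau C$, the set $\sigma^jC$ is a strong cover. By (3) and closedness, it belongs to $S$. Each application of $\sigma$ lowers the maximum by one, so $j\le\max C-g$.

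The set $[u,\max C]\setminus P$ has $\max C-u+1-k\ge\max C-g$ elements. Hence, for $0\le i\le\max C-g$, we have $\sigma^iC=V\cup R\cup P_i$, where $P_i$ is obtained as follows. Add to $P$ the $i$ largest elements of $[u,\max C]\setminus P$, and then delete $[\max C-i+1,\max C]$.

The set $P$ is a union of at most three intervals, and $\sigma$ does not increase the number of maximal intervals. Thus $P_i$ is also such a union, and it is computed in constant time. One more binary search finds $j$. ∎

## 4 Identification of all maximal covers with logarithmic delay

We shall divide a live box into two live boxes in $O(\log n)$ time. The first operation discards feasible members.

**Definition 5.** A box is **trimmed** if the following conditions hold:

- (a) $t=0$, or $T\setminus\{t\}$ is infeasible;
- (b) $[1,t]\cup R\cup[g-k+1,g]$ is infeasible;
- (c) $(T\setminus\{v-k+1\})\cup\{u\}$ is infeasible.

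**Lemma 4.** *Given a live box $S$, one can find in $O(\log n)$ time a trimmed live box $S'\subseteq S$ that contains all infeasible members of $S$.*

**Proof.** By binary search, compute

$$\begin{aligned}
t'&=\max\{y\in[0,t]\mid T\setminus\{y\}\text{ is infeasible}\},\\
g'&=\min\{y\in[g,v]\mid [1,t]\cup R\cup[y-k+1,y]\text{ is infeasible}\},\\
u'&=\min\{y\in[u,v-k+1]\mid (T\setminus\{v-k+1\})\cup\{y\}\text{ is infeasible}\}.
\end{aligned}$$

These numbers exist because $T$ is infeasible. The set tested for $g'$ at $y=g'$ weighs at most as much as the set tested for $u'$ at $y=g'-k+1$. Hence $u'+k-1\le g'$, and

$$S'=(t',R\cup[t'+1,t],u',k,g',v)$$

is a box. It has top $T$ and is trimmed.

A member of $S\setminus S'$ misses some $y\in[t'+1,t]$, or has $\max P=y<g'$, or has $\min P=y<u'$. In each case it weighs at most as much as the corresponding tested set, so it is feasible.

Thus $S'$ contains every strong cover of $S$. Since $\theta(S')\le\theta(S)$, the box $S'$ is closed if $S$ is. If the bottom of $S$ is infeasible, so is that of $S'$. Therefore $S'$ is sound, and it is live by Proposition 1. ∎

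Now let $S$ be a trimmed live box with more than one member. Choose a free index $h$ with $d_h=\theta(S)$. By (2), exactly one of three cases occurs:

- *Type 1:* $h\le t$.
- *Type 2:* $h>g$.
- *Type 3:* $u<h\le g$. In this case $k\ge2$ and $v\ge u+k$.

Put $L_0=S$. For $r\in[1,m]$, define the boxes $U_r$ and $L_r$ by the following table.

| Type | $m$ | $y$ | $U_r$ | $L_r$ |
|---|---|---|---|---|
| 1 | $t$ | $t-r+1$ | $(y-1,R\cup\{y\},u,k,g,v)$ | $(y-1,R,u,k,g,v)$ |
| 2 | $h-g$ | $h-r+1$ | $(t,R,u,k,y,v)$ if $r=1$; $(t,R,u,k,y,y)$ if $r>1$ | $(t,R,u,k,g,y-1)$ |
| 3 | $k-1$ | $u+r-1$ | $(t,R\cup[u,y-1],y+1,k-r+1,\max\{g,u+k\},v)$ | $(t,R\cup[u,y],y+1,k-r,g,v)$ |

In every type, $L_{r-1}$ is the disjoint union of $U_r$ and $L_r$. A member $C$ of $L_{r-1}$ belongs to $U_r$ exactly when

$$y\in C\ \text{ (type 1)},\qquad \max C\ge y\ \text{ (type 2)},\qquad y\notin C\ \text{ (type 3)}. \tag{4}$$

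Every $L_r$ has bottom $B$, and $U_1$ has top $T$. The bottom of $U_r$ is

$$B_r=\begin{cases}B\cup\{y\}&\text{(type 1)},\\ (B\setminus\{g\})\cup\{y\}&\text{(type 2)},\\ R\cup[u,y-1]\cup[y+1,u+k-1]\cup\{\max\{g,u+k\}\}&\text{(type 3)}.\end{cases}$$

The set $B_{r+1}$ is obtained from $B_r$ by lowering one element by one unit. Both sets belong to $S$, so

$$B_{r+1}\preceq B_r,\qquad a(B_r)-a(B_{r+1})\le\theta(S). \tag{5}$$

**Lemma 5.**

1. *Every $L_r$ is sound, and $L_1$ is live.*
2. *The box $U_1$ is sound.*
3. *If $r<m$ and $B_r$ is not light, then $B_{r+1}$ is infeasible.*

**Proof.** If $B$ is infeasible, all members of $S$ are infeasible and the three claims are immediate. Assume that $B$ is feasible, so that $S$ is closed.

(1) Let $C\in L_r$, and let $D$ be a strong cover that is a reduct of $C$ with $a(C)-a(D)<\theta(L_r)$. Since $\theta(L_r)\le\theta(S)$, we have $D\in S$. Thus $B\preceq D\preceq C$, which gives $D\in L_r$. So $L_r$ is closed.

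In types 1, 2 and 3, the box $L_1$ contains the infeasible set of condition (a), (b) and (c), respectively. Its bottom $B$ is light, so it is live.

(2) Let $C\in U_1$, and let $D$ be a strong cover that is a reduct of $C$ with $a(C)-a(D)<\theta(U_1)\le d_h$. Then $D\in S$, and $c_h(D)=c_h(C)$ by Lemma 1. Every set in the sequence leading from $C$ to $D$ lies between $D$ and $C$. All these sets therefore belong to $S$ and have the same value of $c_h$.

- In type 1, the element $t$ is never removed. Its removal by $\tau$ would decrease $c_h$, and $\sigma$ removes the maximum, which is at least $g>t$.
- In type 2, $c_h(D)=c_h(C)\ge1$, so $\max D\ge h$.
- In type 3, the element $u$ is never added. Only $\sigma$ can add an element. Replacing the maximum, which is at least $g\ge h$, by $u<h$ would decrease $c_h$.

In each case $D\in U_1$. Hence $U_1$ is closed.

(3) We first check that each set $Y\in\{\sigma B_r,\tau B_r\}$ satisfies $Y\preceq B_{r+1}$ or $B\not\preceq Y$.

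- In type 1, $\tau B_r=B$ and $\max\sigma B_r=g-1$.
- In type 2, $|\tau B_r|<|B|$ and $\sigma B_r=B_{r+1}$.
- In type 3, $|\tau B_r|<|B|$. If $g\ge u+k$, then $\max\sigma B_r=g-1$. If $g=u+k-1$, then $\sigma B_r=B$.

As $B_r$ is not light, one such $Y$ is infeasible. If $Y\preceq B_{r+1}$, we are done. Otherwise Lemma 2 gives $a(B_r)>b+\theta(S)$, and (5) gives $a(B_{r+1})>b$. ∎

**Algorithm 1.** The input is a live box $S$.

**Step 1.** Replace $S$ by the trimmed box of Lemma 4. If it has only one member, return "single".

**Step 2.** Choose a free index $h$ with $d_h=\theta(S)$. Find the smallest $r\in[1,m]$ for which $B_r$ is light. If there is none, set $S=L_m$ and go to Step 1.

**Step 3.** If the top of $L_r$ is feasible, set $S=U_r$ and go to Step 1.

**Step 4.** Return $U_r$ and $L_r$.

**Proposition 2.** *Algorithm 1 takes $O(\log n)$ time. If it returns "single", the input box contains exactly one strong cover. Otherwise it returns two disjoint live sub-boxes that together contain all strong covers of the input box. In each of them, $R$ has grown by $O(1)$ intervals and the quantity $t+(v-g)+(v-u)$ has decreased.*

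**Proof.** We show that $S$ remains live and loses no strong cover. For Step 1 this is Lemma 4.

A box whose bottom is not light contains no strong cover. So, if Step 2 finds no $r$, all strong covers of $S$ lie in $L_m$. This box is sound, and hence live by Proposition 1.

Suppose that $r$ is found. Then all strong covers of $S$ lie in $U_r\cup L_r$. If $r=1$, the box $U_r$ is sound by Lemma 5 and has light bottom and top $T$. If $r>1$, its bottom is a strong cover by Lemma 5. In both cases $U_r$ is live. The box $L_r$ is sound and has light bottom. It is therefore live if its top is infeasible, and otherwise it contains no strong cover. This justifies Steps 3 and 4.

By (5) and Lemma 1, the index $r$ can be found by binary search. Thus one pass through the steps takes $O(\log n)$ time. It remains to bound the number of passes.

A jump from Step 2 to Step 1 makes $t=0$, $v-g=0$ or $k=1$, according to the type. These three quantities never increase, so that type cannot occur again. Hence there are at most three such jumps.

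A jump from Step 3 requires $r>1$, because $L_1$ is live. The new bottom is then infeasible, and so is every member of every later box. Hence there is at most one such jump.

Consequently there are at most five passes. The last assertion follows from the table and the formula for $S'$ in Lemma 4. ∎

In the next algorithm, *reporting* a strong cover $C$ means reporting the inequality $X(E(C))\le|C|-1$.

**Algorithm 2.**

**Step 1.** Build the data structures of Section 3 and the list of live initial boxes.

**Step 2.** For each box $S$ in the list, find a strong cover $C\in S$ by Proposition 1, report $C$, and call $\mathrm{Visit}(S,C,0)$.

The call $\mathrm{Visit}(S,C,\ell)$ proceeds as follows.

**V1.** Apply Algorithm 1 to $S$. If the answer is "single", return.

**V2.** Let $S'$ be the returned box that contains $C$, and let $S''$ be the other. Find a strong cover $C''\in S''$ by Proposition 1.

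**V3.** If $\ell$ is even, report $C''$.

**V4.** Call $\mathrm{Visit}(S',C,\ell+1)$ and then $\mathrm{Visit}(S'',C'',\ell+1)$.

**V5.** If $\ell$ is odd, report $C''$.

**Theorem 2.** *In the unit-cost model, Algorithm 2 reports every maximal cover implied by (1) exactly once, with $O(n)$ preprocessing, $O(\log n)$ delay and $O(n)$ memory cells. A maximal cover $F$ is reported by its right-hand side and $O(1)$ intervals. Reversing membership on these intervals turns the preceding cover, initially the empty set, into $F$. Alternatively, $F$ can be written in full in $O(|F|)$ additional time.*

**Proof.** *Correctness.* By Proposition 2, the recursion has depth $O(n)$. By induction, $\mathrm{Visit}(S,C,\ell)$ reports each strong cover of $S$ other than $C$ exactly once. Lemma 3, Proposition 1 and Theorem 1 now show that every maximal cover is reported exactly once.

*Preprocessing and memory.* The leaders are found in one scan, and each of the $n$ initial boxes is tested in constant time. Each active call stores its boxes, the $O(1)$ intervals added to $R$, and the parts $V$ and $P$ of its strong covers. This takes $O(1)$ cells per call and $O(n)$ in all.

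*Delay.* The box containing $C$ in V2 is determined by (4) in constant time. Indeed, the ranges $[1,t]$ and $[u,v]$ only shrink during the recursion. So $y$ lies in one of these ranges for the box in which $C$ was found, and the stored parts $V$ and $P$ decide (4). Thus V1 and V2 take $O(\log n)$ time.

We now use the argument of [14]. Say that a call is *branching* if it reaches V2. Call its executions of V3 and V5 its *entry* and *exit*. For one initial box, these events form a depth-first tour of the tree of branching calls. At most two new calls start between consecutive events, so such events are $O(\log n)$ time apart.

Two consecutive entries belong to a parent and a child, so one of them produces a report. The same holds for two consecutive exits. An entry followed by an exit belongs to a single call, which reports at one of the two. Therefore one of any three consecutive events produces a report. Passing to the next initial box also takes $O(\log n)$ time and produces a report. Hence the delay is $O(\log n)$.

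*Form of the output.* A cover reported by a call is the set $R$ of that call together with $O(1)$ intervals. Only $O(1)$ calls start or end between consecutive reports, and each changes the current set $R$ by $O(1)$ intervals. Moreover, $R=\emptyset$ in every initial box. Recording these changes gives the symmetric difference of consecutive covers in the stated form. The value $|C|-1$ is read from the summary of $C$. Finally, keeping the non-empty intervals of $R$ on a stack allows $F$ to be written in $O(|F|)$ time. ∎

**Note.** For integer data, all weights computed have $O(\log a(J))$ bits. If the coefficients are not sorted, sorting adds $O(n\log n)$ time, and the intervals refer to the sorted order.

**Example 2.** We take the constraint used in [11],

$$2x_1+3x_2+4x_3+6x_4+8x_5\le12.$$

The gaps are $2,1,1,2,2$, so the leaders are $1$, $4$ and $5$. The live initial boxes are $(3,\emptyset,4,1,4,4)$ and $(4,\emptyset,5,1,5,5)$.

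In the first box, Proposition 1 finds $\{2,3,4\}$, and Algorithm 1 returns "single". In the second, Proposition 1 finds $\{4,5\}$. Branching on the index $4$ produces $\{1,3,5\}$. Branching on the index $3$, in the box that excludes $4$, produces $\{1,2,5\}$. All other calls return "single". The reported inequalities are

$$x_2+x_3+x_4+x_5\le2,\qquad x_4+x_5\le1,\qquad x_1+x_3+x_5\le2,\qquad x_1+x_2+x_5\le2.$$

## 5 Lower bounds for identifying and counting maximal covers

A procedure is *comparison-based* if the coefficients affect its control flow, memory addresses and reported indices only through two-way tests. It may do arbitrary arithmetic to prepare these tests. Algorithm 2 is comparison-based.

**Theorem 3.** *Let $m\ge1$ and $n=3m+1$. Every deterministic comparison-based procedure that lists all maximal covers makes at least $m\log_2m$ tests on some constraint (1) with $n$ variables and $N\le n$. Consequently, if its preprocessing time is $o(n\log n)$, its worst-case delay is $\Omega(\log n)$.*

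**Proof.** Let $K=2m^2$ and $\pi\in[1,m]^m$. For $i\in[1,m]$, take two *small* items $e_i$ and $f_i$ with weights

$$3\cdot4^{i-1}K\qquad\text{and}\qquad 4^iK+2\pi_i-1.$$

Let $W$ be the total weight of the small items, and put $b=3W$. For $j\in[0,m]$, take a *large* item $z_j$ of weight $2W+4^mK+2j$. Since $W\ge4^mK+3K$, this is a constraint of the form (1). Its sorted order is $e_1,f_1,\dots,e_m,f_m,z_0,\dots,z_m$ for every $\pi$.

For a set $D$ of small items, put $w(D)=\lfloor a(D)/K\rfloor$. Since $\sum_i(2\pi_i-1)<K$, the function $w$ is additive, with values $3\cdot4^{i-1}$ on $e_i$ and $4^i$ on $f_i$. Define

$$A_i=\{e_l\mid l>i\}\cup\{e_l,f_l\mid l<i\}\quad(0\le i\le m),\qquad D_i=\{e_l\mid l>i\}\cup\{f_i\}\quad(1\le i\le m).$$

We have $w(\{e_l\mid l>i\})=4^m-4^i$. It follows that $w(A_i)<4^m=w(D_i)$.

Given $D$, let $i$ be the largest index with $e_i\notin D$, or $0$ if there is none. Either $D\subseteq A_i$, or $D$ contains some $f_l$ with $l\ge i$. In the second case $w(D)\ge4^m$, with equality only if $D=D_i$. Thus the inclusion-maximal sets with $w(D)<4^m$ are among the $A_i$, and the sets with $w(D)=4^m$ are exactly the $D_i$.

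Every strong cover contains a large item, and any two large items form an infeasible set. A strong cover with two large items must therefore be $\{z_0,z_1\}$. Every other strong cover has the form $C(j,D)$, consisting of $z_j$ and the small items outside $D$. This set is infeasible exactly when $a(D)<4^mK+2j$.

If $C(0,D)$ is a strong cover, then $D$ is inclusion-maximal with $w(D)<4^m$. There are at most $m+1$ such sets.

For $j\ge1$ we have $\sigma C(j,D)=C(j-1,D)$. So, if $C(j,D)$ is a strong cover, then

$$4^mK+2j-2\le a(D)<4^mK+2j.$$

This forces $D=D_i$ and $j=\pi_i$ for some $i$. Conversely, $C(\pi_i,D_i)$ has weight $b+1$. Its images under $\sigma$ and $\tau$ have smaller integer weights, so it is a strong cover.

Hence $N\le2m+2\le n$, and the list of maximal covers determines $\pi$. The output of the procedure is determined by the outcomes of its tests, and $m^m$ different outputs are needed. So some run makes at least $m\log_2m$ tests. After preprocessing, that run lasts at most $n+1$ delays, which proves the last claim. ∎

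Algorithm 2 also computes $N$, in time $N$ times a polynomial in the input length. The next result shows, conditionally, that the exponent of $N$ cannot be lowered even if no cover has to be reported.

The Strong Exponential Time Hypothesis [9] states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Our proof uses the classical digit encoding of linear equations as a subset sum problem, see [10]. It also uses the familiar device of adding an item of weight one, see for example [4].

**Theorem 4.** *Assume the Strong Exponential Time Hypothesis, and let $\varepsilon\in(0,1)$. No algorithm computes $N$ for all constraints (1) with integer data in time $N^{1-\varepsilon}$ times a polynomial in the binary input length.*

**Proof.** Take a formula in conjunctive normal form with variables $y_1,\dots,y_\nu$ and clauses indexed by $i\in[0,\mu-1]$. We may assume that no variable occurs twice in a clause. Write the number of true literals of clause $i$, minus one, as $\beta_i-\sum_j\alpha_{ij}y_j$. Here $\alpha_{ij}\in\{-1,0,1\}$ and $\beta_i\ge-1$. Put $\alpha_{\mu j}=1$ for all $j$, and $\beta_\mu=\nu$.

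Let $\ell$ be the least integer with $2^\ell>\nu$, and let $Q=2^{\ell+1}$. The formula is satisfiable if and only if there are a 0-1 vector $y$ and integers $s_i\in[0,2^\ell-1]$ such that

$$\rho_i=\sum_j\alpha_{ij}y_j+s_i-\beta_i=0\qquad\text{for all }i\in[0,\mu].$$

Since $|\rho_i|<Q$ for all choices of $y$ and $s$, these equations are equivalent to $\sum_i\rho_iQ^i=0$. Thus the formula is satisfiable if and only if some subfamily of the even positive integers

$$2\sum_{i=0}^{\mu}\alpha_{ij}Q^i\quad(j\in[1,\nu]),\qquad 2^{r+1}Q^i\quad(r\in[0,\ell-1],\ i\in[0,\mu]) \tag{6}$$

has sum $b=2\sum_{i=0}^\mu\beta_iQ^i>0$.

Delete the numbers larger than $b$ and sort the rest. If their total is less than $b$, or an initial segment has sum $b$, the answer is known. Otherwise they define a constraint (1), with $N$ strong covers. Let $N'$ be the number of strong covers after an item of weight $1$ is added.

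For a set that avoids the new item, $\tau$ is unchanged. The map $\sigma$ changes only on initial segments of the old items, where the image gains the new item. This does not affect feasibility, because no initial segment has weight $b$. So the strong covers that avoid the new item are exactly the old ones.

A strong cover containing the new item has weight $b+1$, and thus yields a subfamily with sum $b$. Conversely, such a subfamily together with the new item has weight $b+1$. By Lemma 1, this set has a reduct that is a strong cover of weight $b+1$. That weight is odd, so the reduct contains the new item. Therefore the formula is satisfiable if and only if $N'>N$.

It remains to bound $N'$. Fix the part of a strong cover that lies in the first group of (6), and let $\omega$ be its weight. There are at most $2^\nu$ choices. The remaining part consists of distinct powers of two. If it is non-empty and its least member is $p$, then by minimality its sum is the unique multiple of $p$ in the real interval $(b-\omega,\,b-\omega+p]$. Hence $p$ determines the remaining part, and

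$$N\le N'\le2^\nu\bigl(\ell(\mu+1)+2\bigr).$$

Both constraints have encoding length polynomial in $\nu+\mu$. An algorithm as in the statement would therefore decide satisfiability in time $2^{(1-\varepsilon)\nu}$ times a polynomial in $\nu+\mu$. This contradicts the hypothesis. ∎

## 6 Conclusions

Branching according to the largest gap between consecutive coefficients identifies all maximal covers of a sorted knapsack constraint with linear preprocessing, linear memory and logarithmic worst-case delay in the unit-cost model. The covers need not be stored, since each is produced from the preceding one by a bounded number of interval changes.

The delay is optimal for deterministic comparison-based procedures with $o(n\log n)$ preprocessing. Under the Strong Exponential Time Hypothesis, counting the covers cannot improve on the exponent of $N$ in the time needed to list them. These bounds leave open whether constant delay is possible after heavier polynomial preprocessing, or with word operations on integer coefficients. The procedure has not been tested computationally.
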